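\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

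\title{When Do Finite Exceedances Determine\\
Sum--Maximum Asymptotic Independence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-exceedance dependence principle deduces that a statistic is asymptotically
independent of a maximum from two hypotheses: the statistic decouples from every fixed
number of exceedances, and the high-order binomial moments of the exceedance count are
small. We ask when the second hypothesis can be omitted. For general arrays we give an
exact criterion and the optimal growth condition on the binomial moments. Gaussian
one-factor arrays with correlations of order $1/\log n$ violate this growth condition, and
there the answer for sums is arithmetic: the hypothesis can be omitted exactly when the
additive semigroup generated by the loadings has quadratic density greater than
$1/(4\pi)$. For two groups of variables, this means that the ratio of their loadings is
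irrational and their cross-correlation is below $\pi/\log n$. Otherwise there is an
asymptotically normal sum that satisfies the independent-proxy criterion at every order
and still depends on the maximum. For $r$ factors and $m$ generic loading vectors in a
half-space, we locate the transition at $m=2r$, for a wider class of statistics.
\end{abstract}

\section{Introduction}

Sums and maxima of light-tailed observations tend to be independent in the limit. This is
known for independent sequences \citep{CT}, strongly mixing sequences \citep{Hsing}, and
stationary Gaussian sequences with correlations $o(1/\log n)$ at lag $n$ \citep{HH,MQ}.
Correlations of order exactly $1/\log n$ are critical. The limit of the maximum then
acquires a Gaussian shift \citep{MY}, and the ordinary sum is no longer independent of it
\citep{HH}. See \citet{LM} for recent work on maxima under strong correlation.

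Independence results of this kind are also used to combine sum-type and max-type tests in
high dimensions; see, for example, \citet{FJLL} and \citet{CLF}. \citet{Shi} identified a
principle behind many of their proofs. Let $\cE_{n,i}$ be exceedance events, $\cU_n$ their
union, $N_n$ the number that occur, and $\cE_{n,I}=\bigcap_{i\in I}\cE_{n,i}$. For events
$A,B$ write $\Cov(A,B)=\Pp(A\cap B)-\Pp(A)\Pp(B)$. For a statistic $T_n$ put
\begin{gather*}
D_{n,k}=\sup_{x\in\R}\sum_{|I|=k}\bigl|\Cov(\{T_n\le x\},\cE_{n,I})\bigr|,\qquad
H_{n,k}=\sum_{|I|=k}\Pp(\cE_{n,I})=\Ee\binom{N_n}{k},\\
\Delta_n=\sup_{x\in\R}\bigl|\Cov(\{T_n\le x\},\cU_n)\bigr|.
\end{gather*}
Shi's finite-exceedance dependence principle says that $\Delta_n\to0$ if $D_{n,k}\to0$ for
every fixed $k$ and
\begin{equation}\label{eq:shi}
\lim_{k\to\infty}\limsup_{n\to\infty}H_{n,2k}=0.
\end{equation}
The first hypothesis is verified by constructing proxies for $T_n$ that are exactly
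independent of $\cE_{n,I}$.

Condition \eqref{eq:shi} enters as the remainder in Bonferroni's inequalities, and it does
not involve the statistic. Is it an artifact of the proof? In other words, if no fixed
number of exceedances carries information about a sum, can the maximum carry any? Our
answer has four parts.

\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For general arrays there is an exact criterion (Theorem~\ref{thm:exact}). Condition
\eqref{eq:shi} can be relaxed to $\limsup_nH_{n,k}\le\{Ck\log^2(k+1)\}^k$, and the power of
the logarithm is optimal (Theorem~\ref{thm:growth}).

\item The condition cannot be dropped, even for sums over Gaussian variables. If
$Z_1,\dots,Z_n$ are standard normal with common correlation $\pi/\log n$, then
\begin{equation}\label{eq:sine}
T_n=n^{-3/4}\sum_{i=1}^n\sin\Bigl(Z_i\sqrt{\tfrac12\log n}\Bigr)
\end{equation}
has $D_{n,k}\to0$ for every $k$, but is not asymptotically independent of $\max_iZ_i$
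(Section~\ref{sec:equi}).

\item Our main result, Theorem~\ref{thm:one}, settles the question for sums over critical
one-factor Gaussian arrays with bounded loadings. The answer depends on arithmetic
relations among the loadings. With two groups of variables, \eqref{eq:shi} can be omitted
if and only if the ratio of the two loadings is irrational and the cross-correlation is
less than $\pi/\log n$. With three rationally independent loadings it can always be
omitted, although the binomial moments grow at least like $e^{ck^2}$.

\item With $r$ factors and $m\ge r$ generic loading vectors in a half-space, the condition
can be omitted when $m>2r$ and cannot when $m<2r$ (Theorem~\ref{thm:many}). Here we allow
statistics such as functions of several sums.
\end{enumerate}

The mechanism is as follows. Conditioning on $k$ exceedances shifts the common factor by
the sum of the $k$ loadings involved. The errors $D_{n,k}$ therefore sample a Gaussian
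convolution on the semigroup generated by the loadings, and the question becomes whether
that semigroup is a set of uniqueness.

Several ingredients are classical. The duality in (i) is that of approximate
inclusion--exclusion \citep{LN}, and the growth condition comes from Carleman's criterion
for the Stieltjes moment problem. Example \eqref{eq:sine} uses the periodic perturbation by
which Stieltjes and \citet{Heyde} showed that the lognormal law is not determined by its
moments. Completeness of Gaussian translates was studied by \citet{Zalik}. A sharp
quadratic-density threshold for translates in $L^2(\R)$ is, to our recollection, due to
Baranov and Belov. We prove the version for bounded functions that is needed here,
including the critical density. Sets whose spacing shrinks at infinity, as in (iv), also
drive the uniqueness theory of \citet{KNS}. We know of no earlier treatment of the question
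above, or of the classifications in (iii) and (iv).

\section{Finite exceedances without the Bonferroni remainder}

Let $\cE_{n,1},\dots,\cE_{n,d_n}$ be arbitrary events. The threshold level is fixed and is
omitted from the notation. Probability spaces may be enlarged by independent
randomization. The letters $c,C$ denote positive constants that may change from line to
line.

\begin{definition}[Determining array]
The array is \emph{determining} for a class of statistics if every sequence $(T_n)$ in the
class with $D_{n,k}\to0$ for all fixed $k$ satisfies $\Delta_n\to0$.
\end{definition}

We use one device repeatedly. Given a random variable $h$ with $|h|\le1$ and $\Ee h=0$, let
$T[h]$ have conditional density $\phi(t)(1-h\operatorname{sgn}t)$ given all the original
variables. Here $\phi$ and $\Phi$ are the standard normal density and distribution function.
The conditional distribution function of $T[h]$ is $\Phi(x)+h\Phi(-|x|)$. Hence
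$T[h]\sim N(0,1)$ and, for each integrable function $W$ of the original variables,
\begin{equation}\label{eq:device}
\Cov(\one\{T[h]\le x\},W)=\Phi(-|x|)\,\Ee[hW].
\end{equation}

For $K\ge1$ define the error of the best weighted inclusion--exclusion formula by
\[
\varepsilon_n(K)=\inf\Bigl\{\Ee\Bigl|\one_{\cU_n}-c_0-
\sum_{1\le|I|\le K}c_I\one_{\cE_{n,I}}\Bigr|:\ c_0\in\R,\ |c_I|\le K\Bigr\}.
\]
It is nonincreasing in $K$.

\begin{theorem}[Exact criterion]\label{thm:exact}
Every statistic satisfies
$\Delta_n\le K\sum_{k=1}^KD_{n,k}+\varepsilon_n(K)$. The array is determining for all
statistics if and only if $\lim_K\limsup_n\varepsilon_n(K)=0$.
\end{theorem}

\begin{proof}
Take the covariance of $\one\{T_n\le x\}$ with the expression in the definition of
$\varepsilon_n(K)$, and use $|\Cov(\one_A,W)|\le\Ee|W|$. This gives the inequality, and
hence sufficiency.

For necessity, write $\Ee|W|=\max_{|h|\le1}\Ee[hW]$, where $h$ ranges over functions of the
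finitely many indicators. The minimax theorem gives
\[
\varepsilon_n(K)=\max_{|h|\le1,\ \Ee h=0}
\Bigl\{\Ee[h;\cU_n]-K\sum_{1\le|I|\le K}\bigl|\Ee[h;\cE_{n,I}]\bigr|\Bigr\}.
\]
If the condition fails, there are $\epsilon>0$ and $n_1<n_2<\cdots$ with
$\varepsilon_{n_K}(K)>\epsilon$. Let $T_{n_K}=T[h]$ for a maximizer $h$, and let $T_n=T[0]$
for all other $n$. By \eqref{eq:device}, $D_{n_K,k}\le1/K$ for $k\le K$, while
$\Delta_{n_K}\ge\epsilon/2$.
\end{proof}

The next result shows how much a bound on the binomial moments can achieve.

\begin{theorem}[Optimal growth condition]\label{thm:growth}
Let $0<\theta_1\le\theta_2\le\cdots$, and consider the arrays for which, for some $C$,
\begin{equation}\label{eq:growth}
\limsup_{n\to\infty}(k!\,H_{n,k})^{1/k}\le C\theta_k\qquad\text{for all }k.
\end{equation}
Every such array is determining for all statistics if and only if
$\sum_k\theta_k^{-1/2}=\infty$.
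\end{theorem}

\begin{proof}
Suppose the series diverges and $D_{n,k}\to0$ for all $k$. Let $A_n=\{T_n\le x_n\}$ for
arbitrary $x_n$. Since $k!\binom Nk\ge(N-k)_+^k$,
\begin{equation}\label{eq:norm}
\|N_n\|_k\le k+(k!\,H_{n,k})^{1/k}.
\end{equation}
Every subsequence thus has a further subsequence along which
$(\one_{A_n},N_n)\Rightarrow(\zeta,N)$, with convergence of all moments and
$\|N\|_k\le k+C\theta_k$. The series $\sum_k(k+C\theta_k)^{-1/2}$ diverges. Indeed, if
$\theta_k\le k$, its $k$th partial sum is at least $c\sqrt k$; and if $\theta_k>k$ for all
large $k$, its terms are eventually at least $c\theta_k^{-1/2}$.

Because $|\Cov(\one_{A_n},\binom{N_n}k)|\le D_{n,k}$, the measures
$\Ee[\zeta;N\in\cdot\,]$ and $\Ee[\zeta]\,\Pp(N\in\cdot\,)$ have the same moments.
Carleman's criterion \citep[Chapter~4]{Schm} states that a measure on $[0,\infty)$ whose
moments satisfy $\sum_k\mu_k^{-1/(2k)}=\infty$ is the only measure on $[0,\infty)$ with
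those moments. The two measures therefore agree at $\{0\}$, so $\Cov(A_n,\cU_n)\to0$.

Now suppose the series converges. With $\sinc t=(\sin t)/t$, put
\[
f(t)=\sinc^2(t)\prod_{j\ge1}\sinc^2(\theta_j^{-1/2}t).
\]
This is the characteristic function of a sum $Y$ of independent symmetric uniform
variables, with $|Y|\le\tau:=2+2\sum_j\theta_j^{-1/2}$. Also
$0\le t^{2k}f(t)\le\theta_k^k\sinc^2t$. Let $W$ have density proportional to $f$, so that
$\Ee W^{2k}\le C\theta_k^k$. By Fourier inversion, the characteristic function of $W$
vanishes outside $[-\tau,\tau]$. Hence, for $\omega>\tau$ and $h=\cos(\omega W)$,
\[
\Ee[hW^{2k}]=0\quad(k\ge0),\qquad
\Ee[he^{-W^2}]=c\,\Ee e^{-(Y+\omega)^2/4}>0.
\]
Given $W$, let $\cE_{n,1},\dots,\cE_{n,n}$ be independent, each with probability
$\min(1,W^2/n)$. Then \eqref{eq:growth} holds. For $T_n=T[h]$, \eqref{eq:device} and
dominated convergence give $D_{n,k}\to0$ and $\Delta_n\to\frac12\Ee[he^{-W^2}]>0$.
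\end{proof}

\begin{remark}[Comparison with the Bonferroni condition]
By \eqref{eq:norm} and the monotonicity of $\|N_n\|_k$ in $k$, condition \eqref{eq:shi}
implies \eqref{eq:growth} with $\theta_k=k$. Theorem~\ref{thm:growth} permits
$\theta_k=k^2\log^\beta(k+1)$, $\beta\ge0$, exactly when $\beta\le2$.
\end{remark}

\section{A converse to the independent-proxy criterion}

Given proxies $T^\circ_{n,I}$, each independent of $\cE_{n,I}$, set
\[
A_{n,k}(\eta)=\sum_{|I|=k}\Pp(|T_n-T^\circ_{n,I}|>\eta)\Pp(\cE_{n,I}),\qquad
B_{n,k}(\eta)=\sum_{|I|=k}\Pp(|T_n-T^\circ_{n,I}|>\eta,\ \cE_{n,I}).
\]
Suppose $T_n$ has a continuous limit law and $H_{n,k}=O(1)$. \citet{Shi} shows that
$D_{n,k}\to0$ if both quantities vanish along some $\eta_n\to0$. One might hope that
proxies contain extra information that makes \eqref{eq:shi} unnecessary. They do not.

\begin{proposition}[Proxies always exist]\label{prop:proxy}
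Suppose $T_n$ has a continuous limit law, $H_{n,k}=O(1)$ and $D_{n,k}\to0$. Then
\begin{equation}\label{eq:kappa}
\sum_{|I|=k}\kappa_{n,I}\to0,\qquad\text{where }
\kappa_{n,I}=\sup_x|\Cov(\{T_n\le x\},\cE_{n,I})|.
\end{equation}
Moreover, there are proxies $T^\circ_{n,I}$, independent of $\cE_{n,I}$, and $\eta_n\to0$
such that $A_{n,k}(\eta_n)+B_{n,k}(\eta_n)\to0$.
\end{proposition}

\begin{proof}
Use monotonicity in $x$ between the $j/L$ quantiles of the limit law. This gives
$\sum_I\kappa_{n,I}\le LD_{n,k}+(L^{-1}+o(1))H_{n,k}$ for every $L$, and
\eqref{eq:kappa} follows.

Let $F_n$ be the distribution function of $T_n$, and let $\vartheta$ be an independent
uniform variable. Put $V=(1-\vartheta)F_n(T_n-)+\vartheta F_n(T_n)$, so that
$T_n=F_n^{-1}(V)$ almost surely. Define $V_I$ by the same formula with $F_n$ replaced by
the conditional distribution function given $\one_{\cE_{n,I}}$. Then $V_I$ is uniform and
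independent of $\cE_{n,I}$. Set $T^\circ_{n,I}=F_n^{-1}(V_I)$.

Fix $\eta>0$. Let $\ell(\delta)$ be the supremum over $n$ of the Lebesgue measure of those
$v\in(0,1)$ for which $F_n^{-1}$ oscillates by more than $\eta$ on
$[v-\delta,v+\delta]\cap(0,1)$. Monotonicity and tightness give $\ell(\delta)\to0$ as
$\delta\to0$. If $E$ is $\cE_{n,I}$ or its complement, then
$|V-V_I|\le\kappa_{n,I}/\Pp(E)$ on $E$. According as this ratio is at most $\delta$ or not,
\[
\Pp(|T_n-T^\circ_{n,I}|>\eta,\ E)\le\ell(\delta)\Pp(E)+\kappa_{n,I}/\delta.
\]
Both $A_{n,k}(\eta)$ and $B_{n,k}(\eta)$ are thus at most
$\ell(\delta)H_{n,k}+2\delta^{-1}\sum_I\kappa_{n,I}$. Let $n\to\infty$ and then
$\delta\to0$. Finally choose $\eta_n\to0$ slowly enough.
\end{proof}

\section{Critical Gaussian factor arrays}

Let $G\sim N(0,\mathbf I_r)$, let $\xi_1,\xi_2,\dots$ be standard normal, all independent,
and put $b_n=\sqrt{2\log n}$. For large $n$ consider
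\begin{equation}\label{eq:model}
Z_{n,i}=\frac{a_{n,i}\cdot G}{b_n}+\Bigl(1-\frac{|a_{n,i}|^2}{b_n^2}\Bigr)^{1/2}\xi_i,
\qquad1\le i\le n.
\end{equation}
The \emph{loadings} $a_{n,i}\in\R^r$ are uniformly bounded, and their empirical
distribution converges to a law $\nu$ whose support spans $\R^r$. The variables $Z_{n,i}$
are standard normal with correlations $a_{n,i}\cdot a_{n,j}/(2\log n)$. Fix a level
$y\in\R$, choose $u_n$ with $n\overline\Phi(u_n)\to\lambda=e^{-y}$, and let
$\cE_{n,i}=\{Z_{n,i}>u_n\}$.

For bounded $g:\R^r\to\R$ define
\[
\widetilde g(z)=\Ee\bigl[g(G)e^{z\cdot G-z\cdot z/2}\bigr],\qquad z\in\mathbb C^r,
\]
with the bilinear dot product. This function is entire, equals $\Ee g(G+z)$ for real $z$,
and satisfies
\begin{equation}\label{eq:entire}
|\widetilde g(z)|\le\|g\|_\infty e^{|\im z|^2/2}.
\end{equation}
It vanishes identically only if $g=0$ almost everywhere. Put
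\begin{gather*}
S=\{a_1+\dots+a_k:k\ge0,\ a_j\in\supp\nu\},\qquad
\cN=\{g\in L^\infty(\R^r):\widetilde g=0\text{ on }S\},\\
\chi(x)=\exp\Bigl\{-\lambda\int e^{a\cdot x-|a|^2/2}\,\nu(da)\Bigr\}.
\end{gather*}
Note that $0\in S$ and that $\cN$ does not depend on the level.

\begin{lemma}[Exceedances shift the factor]\label{lem:shift}
Let $p_{n,i}(x)=\Pp(\cE_{n,i}\mid G=x)$. Then
$np_{n,i}(x)=\lambda e^{a_{n,i}\cdot x-|a_{n,i}|^2/2}+o(1)$, uniformly in $i$ and locally
uniformly in $x$, and $\Pp(\cU_n^c\mid G)\to\chi(G)$. Fix $k$ and put
$w(a_1,\dots,a_k)=\exp\sum_{i<j}a_i\cdot a_j$. Uniformly in $|g|\le1$ and $|I|=k$,
\begin{align}
n^k\,\Ee[g(G);\cE_{n,I}]
&=\lambda^k\,w\bigl((a_{n,i})_{i\in I}\bigr)\,
\widetilde g\Bigl(\sum_{i\in I}a_{n,i}\Bigr)+o(1),\label{eq:shift}\\
\sum_{|I|=k}\bigl|\Ee[g(G);\cE_{n,I}]\bigr|
&=\frac{\lambda^k}{k!}\int w(a_1,\dots,a_k)\,
|\widetilde g(a_1+\dots+a_k)|\,d\nu^{\otimes k}+o(1).\label{eq:total}
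\end{align}
\end{lemma}

\begin{proof}
Write $a=a_{n,i}$. Then $p_{n,i}(x)=\overline\Phi(v)$ with
$v=(u_n-a\cdot x/b_n)(1-|a|^2/b_n^2)^{-1/2}$. Since $u_n\sim b_n$,
\[
u_n(v-u_n)=|a|^2/2-a\cdot x+o(1)(1+|x|).
\]
Mills' ratio gives the first assertion, and conditional independence gives the second.
Log-concavity gives
$\overline\Phi(v)\le\overline\Phi(u_n)\exp\{-(v-u_n)\phi(u_n)/\overline\Phi(u_n)\}$, so
$np_{n,i}(x)\le Ce^{C|x|}$. Dominated convergence in
$\Ee[g(G)\prod_{i\in I}np_{n,i}(G)]$ now yields \eqref{eq:shift}. The functions
$\widetilde g$ are uniformly bounded and uniformly Lipschitz on $\R^r$, so summation gives
\eqref{eq:total}.
\end{proof}

Taking $g=1$ shows that each $H_{n,k}$ has a finite limit. Since $\nu$ charges every
neighborhood of some $a\ne0$, this limit exceeds $e^{ck^2}$ for large $k$. Thus neither
\eqref{eq:shi} nor Theorem~\ref{thm:growth} applies.

\begin{definition}[Sums and bulk statistics]
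Let $T_n$ have a continuous limit law. We call it a \emph{sum} if
$T_n=\sum_if_{n,i}(Z_{n,i})$ for measurable functions $f_{n,i}$. We call it a \emph{bulk
statistic} if $T_n-T_n'\to0$ in probability for some $T_n'$ that is conditionally
independent of $(\one_{\cE_{n,i}})_{i\le n}$ given $G$.
\end{definition}

No moment or negligibility assumption is placed on the summands. The next lemma shows why
none is needed.

\begin{lemma}\label{lem:bulk}
A sum with $D_{n,k}\to0$ for every $k$ is a bulk statistic.
\end{lemma}

\begin{proof}
Represent $Z_{n,i}$ as $Z_i^+$ on $\cE_{n,i}$ and as $Z_i^-$ off it. Here $Z_i^+$ and
$Z_i^-$ have the corresponding conditional laws given $G$, and these variables and the
indicators are all independent given $G$. We show that $T_n'=\sum_if_{n,i}(Z_i^-)$ has the
required property.

Let $T$ be the limit of $T_n$, and fix $t$ with $|\Ee e^{\ii tT}|>1/2$. Given $G=x$, the
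laws of $Z_i^-$ and $u_n(Z_i^+-u_n)$ converge in total variation to the standard normal and
standard exponential laws, uniformly in $i$ and locally uniformly in $x$. Hence, with the
same uniformity,
\[
\Ee\bigl[e^{\ii tf_{n,i}(Z_i^\pm)}\mid G=x\bigr]=\varphi_i^\pm+o(1)
\]
for numbers $\varphi_i^\pm$ in the unit disc that depend on $n$ but not on $x$. Put
$e_i=1-\re(\varphi_i^+\overline{\varphi_i^-})$. We have
\[
\Ee\bigl[e^{\ii t(T_n-T_n')}\mid G=x\bigr]
=\prod_i\bigl\{1-p_{n,i}(x)\bigl(1-\varphi_i^+\overline{\varphi_i^-}+o(1)\bigr)\bigr\},
\qquad |1-\varphi_i^+\overline{\varphi_i^-}|^2\le2e_i.
\]
It therefore suffices to prove $n^{-1}\sum_ie_i\to0$, because the characteristic function
of $T_n-T_n'$ then tends to $1$ near the origin.

Suppose not. Along a subsequence, for some $\epsilon\in(0,1)$, the measures
$n^{-1}\sum_{i:e_i\ge\epsilon}\delta_{a_{n,i}}$ converge to a nonzero measure $\mu$. Take
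$a\in\supp\mu$. By \eqref{eq:kappa} and $\Pp(\cE_{n,I})\ge c_kn^{-k}$, all but $o(n^k)$ of
the $k$-sets have $\kappa_{n,I}/\Pp(\cE_{n,I})=o(1)$. So for each $k$ we can choose
$k$-sets $I_n$ of indices with $e_i\ge\epsilon$ whose loadings tend to $a$, and such that
the law of $T_n$ given $\cE_{n,I_n}$ tends to that of $T$. By \eqref{eq:shift}, the law of
$G$ given $\cE_{n,I_n}$ tends in total variation to that of $G+ka$.

Assume $a\ne0$. The squared modulus of the conditional characteristic function of the
$i$th summand is at most $1-2p_{n,i}(1-p_{n,i})(e_i+o(1))$. Multiplying over $i\notin I_n$
and passing to the limit gives
\[
\tfrac12\le\Ee\exp\Bigl\{-\epsilon\lambda\int e^{a'\cdot(G+ka)-|a'|^2/2}\,\mu(da')\Bigr\}.
\]
The right side tends to $0$ as $k\to\infty$, since $\mu\{a':a'\cdot a>0\}>0$. This is a
contradiction.

Assume $a=0$, and take $I_n=\{i\}$. With
$\omega_n=\Ee e^{\ii t(T_n-f_{n,i}(Z_{n,i}))}$,
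\[
\Ee[e^{\ii tT_n}\mid\cE_{n,i}]=\varphi_i^+\omega_n+o(1),\qquad
\Ee e^{\ii tT_n}=\varphi_i^-\omega_n+o(1).
\]
Both left sides tend to $\Ee e^{\ii tT}\ne0$. Hence $\varphi_i^+-\varphi_i^-\to0$, and
$|\varphi_i^-|^2\le1-\epsilon+o(1)$. We may choose any fixed number $L$ of distinct such
indices. Conditional independence then gives $|\Ee e^{\ii tT}|\le(1-\epsilon)^{L/2}$ for
every $L$, again a contradiction.
\end{proof}

\begin{theorem}[Reduction to a uniqueness problem]\label{thm:reduce}
Consider the array \eqref{eq:model} at level $y$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item If $\Ee[g(G)\chi(G)]=0$ for all $g\in\cN$, the array is determining for bulk
statistics and for sums.
\item Otherwise there is a bulk statistic $T_n\Rightarrow N(0,1)$ such that $D_{n,k}\to0$
for every $k$ at every level, while $\Delta_n$ has a positive limit at level $y$. It can be
chosen as a polynomial, depending on $n$, in $r$ linear combinations of the $Z_{n,i}$. If
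$r=1$, it can instead be chosen as a sum with polynomial $f_{n,i}$ and
$\max_i|f_{n,i}(Z_{n,i})|\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For a bulk statistic, continuity of the limit law gives
$\delta_n:=\sup_x\Pp(\{T_n\le x\}\triangle\{T_n'\le x\})\to0$. Replacing $T_n$ by $T_n'$
changes $\Delta_n$ by at most $\delta_n$. By the Cauchy--Schwarz inequality, it changes
$D_{n,k}$ by at most $2\delta_n^{1/2}\|\binom{N_n}k\|_2\to0$. We may thus work with $T_n'$.
Put
\[
g_{n,x}(G)=\Pp(T_n'\le x\mid G)-\Pp(T_n'\le x).
\]
Conditional independence and Lemma~\ref{lem:shift} give, uniformly in $x$,
\begin{equation}\label{eq:cov}
\begin{aligned}
\Cov(\{T_n'\le x\},\cE_{n,I})&=\Ee[g_{n,x}(G);\cE_{n,I}],\\
\Cov(\{T_n'\le x\},\cU_n^c)&=\Ee[g_{n,x}(G)\chi(G)]+o(1).
\end{aligned}
\end{equation}

(a) Suppose $D_{n,k}\to0$ for all $k$. For arbitrary $x_n$, let $g$ be a weak-$*$
subsequential limit of $g_{n,x_n}$. Then $\widetilde g(0)=0$, and \eqref{eq:total} gives
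$\int w\,|\widetilde g(a_1+\dots+a_k)|\,d\nu^{\otimes k}=0$ for every $k$. By continuity,
$g\in\cN$, so $\Ee[g(G)\chi(G)]=0$. Now \eqref{eq:cov} gives $\Delta_n\to0$. Sums are
covered by Lemma~\ref{lem:bulk}.

(b) Take $g\in\cN$ with $|g|\le1$ and $\Ee[g(G)\chi(G)]\ne0$, and let $T=T[g(G)]$. There
are polynomials $\psi_\ell$ with $(G,\psi_\ell(G))\Rightarrow(G,T)$. To see this, write $T$
as a function of $G$ and an independent uniform variable $V$, and approximate that function
in probability by a continuous one. Replace $V$ by the fractional part $\{jG_1\}$, using
$(G,\{jG_1\})\Rightarrow(G,V)$ as $j\to\infty$. Then approximate the resulting function of
$G$ in probability by polynomials.

For any $\ell_n\to\infty$, put $T_n'=\psi_{\ell_n}(G)$. For each integrable $\varphi(G)$,
\[
\sup_x\bigl|\Ee[g_{n,x}(G)\varphi(G)]-\Phi(-|x|)\Ee[g(G)\varphi(G)]\bigr|\to0.
\]
For bounded continuous $\varphi\ge0$ this follows from weak convergence, P\'olya's theorem
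and \eqref{eq:device}. The general case follows by $L^1$ approximation. Taking
$\varphi(G)=e^{s\cdot G-|s|^2/2}$ gives $\sup_x|\widetilde g_{n,x}(s)|\to0$ for each
$s\in S$. By \eqref{eq:total} and dominated convergence, $D_{n,k}\to0$ at every level.
Taking $\varphi=\chi$ gives $\Delta_n\to\frac12|\Ee[g(G)\chi(G)]|$.

It remains to approximate a fixed polynomial $\psi(G)$ in probability by statistics of the
stated forms, since $\ell_n$ may grow as slowly as we please. The least-squares estimator
\[
\widehat G_n=b_n\Bigl(\sum_ia_{n,i}a_{n,i}^\top\Bigr)^{-1}\sum_ia_{n,i}Z_{n,i}
\]
equals $G+O_\Pp(b_n/\sqrt n)$, so $\psi(\widehat G_n)$ serves for any $r$. For $r=1$,
expand $\psi=\sum_{l\le L}c_l\mathrm{He}_l$ in Hermite polynomials. Choose $c>0$ such that
$J_n=\{i:|a_{n,i}|>c\}$ has at least $cn$ elements for large $n$, and put
\[
f_{n,i}=\frac{\one\{i\in J_n\}}{|J_n|}\sum_{l\le L}c_l(b_n/a_{n,i})^l\,\mathrm{He}_l.
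\]
Since $\Ee[\mathrm{He}_l(Z_{n,i})\mid G]=(a_{n,i}/b_n)^l\mathrm{He}_l(G)$, the sum has
conditional mean $\psi(G)$. Also $\sum_i\Ee f_{n,i}(Z_{n,i})^2=O(b_n^{2L}/n)\to0$. This
bounds both the mean conditional variance of the sum and
$\Ee\max_if_{n,i}(Z_{n,i})^2$.
\end{proof}

By Proposition~\ref{prop:proxy}, the statistics in (b) satisfy the independent-proxy
criterion at every order. The following lemma produces them from entire functions.

\begin{lemma}[Construction of counterexamples]\label{lem:construct}
Suppose $\supp\nu$ is finite. Let $\Psi\not\equiv0$ be an entire function on $\mathbb C^r$
that vanishes on $S$ and satisfies, for some $\kappa>0$,
\begin{equation}\label{eq:Psi}
|\Psi(z)|\le C\exp\{|\im z|^2/2-2\kappa|z|\}.
\end{equation}
Then case \textup{(b)} of Theorem~\ref{thm:reduce} holds at every level.
\end{lemma}

\begin{proof}
Put $L(z)=e^{z\cdot z/2}\Psi(z)$. Then
$|L(x+\ii\eta)|\le Ce^{|x|^2/2-\kappa|x|-\kappa|\eta|}$. By Cauchy's theorem,
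\[
q(t)=(2\pi)^{-r}\int_{\R^r}L(x+\ii\eta)e^{-(x+\ii\eta)\cdot t}\,d\eta
\]
does not depend on $x\in\R^r$. The choice $x=t$ gives $|q(t)|\le Ce^{-|t|^2/2-\kappa|t|}$,
and Fourier inversion gives $\int q(t)e^{z\cdot t}dt=L(z)$. Let $\phi_r$ be the density of
$G$. For $|v|<\kappa$ the function $g_v(t)=q(t-v)/\phi_r(t)$ is bounded, and
$\widetilde g_v(s)=e^{s\cdot v}\Psi(s)$. Its real and imaginary parts therefore belong to
$\cN$. We must find such a $v$ for which $J(v):=\int q(t-v)\chi(t)\,dt$ is nonzero.

Let $a_1,\dots,a_m$ be the atoms of $\nu$, and let $\theta=\sum_ja_j$. For suitable
$c_j>0$,
\[
\chi(t)e^{\theta\cdot t}=\prod_j\exp\{a_j\cdot t-c_je^{a_j\cdot t}\}
\le Ce^{-\sum_j|a_j\cdot t|}.
\]
This is integrable because the $a_j$ span $\R^r$. Its Fourier transform
$M(\eta)=\int\chi(t)e^{(\theta-\ii\eta)\cdot t}dt$ is bounded, continuous, and nonzero near
$0$. Using $x=-\theta$ in the definition of $q$, we obtain
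\[
J(v)=(2\pi)^{-r}e^{-\theta\cdot v}
\int L(-\theta+\ii\eta)M(\eta)e^{\ii\eta\cdot v}\,d\eta,\qquad v\in\R^r.
\]
The function $L(-\theta+\ii\eta)M(\eta)$ decays exponentially. It is not identically zero,
since its first factor cannot vanish on an open subset of $\R^r$. Thus $J$ is real analytic
and not identically zero, so it cannot vanish on the ball $|v|<\kappa$.
\end{proof}

\section{Examples and sharp thresholds}

\subsection{The equicorrelated array}\label{sec:equi}

Take $r=1$ and all loadings equal to $a=\sqrt{2\pi}$, so that the common correlation is
$\pi/\log n$. The statistic \eqref{eq:sine} is $n^{-3/4}\sum_i\sin(b_nZ_{n,i}/2)$. Given
$G$, its variance is at most $n^{-1/2}$ and its mean is
\[
n^{1/4}e^{-(b_n^2-a^2)/8}\sin(aG/2)=e^{\pi/4}\sin(aG/2)=:T'.
\]
Shifting $G$ by $ka$ multiplies $T'$ by $(-1)^k$, which preserves its symmetric law. By
\eqref{eq:total} and \eqref{eq:cov}, $D_{n,k}\to0$ for every $k$ at every level.

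On the other hand, $\Delta_n\to0$ would force
$\Ee[\sin(aG/2)\exp(-\lambda e^{aG-\pi})]=0$. As a function of $\lambda>0$, this is the
Laplace transform of a nonzero signed measure, so its zeros are isolated. The sum therefore
depends on the max event at all levels outside a discrete set.

\subsection{One factor: an arithmetic criterion}

For $r=1$, define the \emph{quadratic density} of the semigroup by
\[
\delta(S)=\lim_{R\to\infty}\frac{\#(S\cap[-R,R])}{R^2}\in[0,\infty].
\]

\begin{theorem}[One-factor classification]\label{thm:one}
For $r=1$ the limit $\delta(S)$ exists. At any fixed level, the array \eqref{eq:model} is
determining for sums if and only if
\[
\delta(S)>\frac1{4\pi}.
\]
The same holds for bulk statistics. If $\delta(S)\le1/(4\pi)$, there is an asymptotically
standard normal sum of uniformly negligible terms that satisfies the independent-proxy
criterion at every order and has $\lim_n\Delta_n>0$.
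\end{theorem}

\begin{proof}
\emph{Step 1: counting the semigroup.}
If $\supp\nu$ is infinite, or contains $a<0<b$ with $a/b$ irrational, then $S$ has
infinitely many points in a bounded interval and $\delta(S)=\infty$. If $\supp\nu$ is finite
and lies in a lattice $h\Z$, then $\delta(S)=0$. In all remaining cases the nonzero atoms
$a_1,\dots,a_m$ have one sign and span a space of dimension at least two over $\mathbb Q$.
Replacing $G$ by $-G$ if necessary, we take them positive. If the dimension is at least
three, then $\#(S\cap[0,R])\ge cR^3$ and $\delta(S)=\infty$.

Suppose the dimension is two. Identify the group generated by the atoms with $\Z^2$ through
a linear form $\iota$, with $a_j=\iota(v_j)$. Let $K\subset\R^2$ be the cone spanned by the
$v_j$, and let $S^*$ be the semigroup they generate. We use the standard inclusion
\citep[cf.][]{Khov}
\[
v^*+(K\cap\Z^2)\subseteq S^*\subseteq K\cap\Z^2\qquad\text{for some }v^*\in S^*.
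\]
Indeed, a lattice point of $K$ is an element of $S^*$ plus one of the finitely many lattice
points of $\sum_j[0,1]v_j$. Each of the latter is an integer combination of the $v_j$, so a
large multiple $v^*$ of $\sum_jv_j$ makes all coefficients nonnegative. Counting lattice
points in dilates of the triangle $K\cap\{\iota\le1\}$ gives
\begin{equation}\label{eq:count}
\#(S\cap[0,R])=\delta(S)R^2+O(R+1),
\end{equation}
where $\delta(S)$ is the area of that triangle.

\smallskip
\emph{Step 2: uniqueness when $\delta(S)>1/(4\pi)$.}
By Theorem~\ref{thm:reduce}(a), it suffices to show that $\widetilde g\equiv0$ for every
$g\in\cN$. This is immediate if $S$ has a finite accumulation point, so assume that
$S\subset[0,\infty)$ is locally finite. Put
\[
Q(\zeta)=e^{z^2/4}\,\widetilde g(z),\qquad z=\sqrt{\zeta+1}.
\]
This is analytic on $\re\zeta\ge0$, and \eqref{eq:entire} gives
$|Q(\zeta)|\le Ce^{|\zeta|/4}$. Carleman's formula \citep[Section~3.7]{Titch} has the
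following consequence. If $Q\not\equiv0$ is analytic on the closed right half-plane,
$|Q(\zeta)|\le Ce^{\tau|\zeta|}$, and $N_Q(t)$ counts its zeros in $(1,t]$, then
\[
\int_1^R\frac{N_Q(t)}{t^2}\,dt\le\frac\tau\pi\log R+O(1).
\]
Here $\tau=1/4$. Since $Q(s^2-1)=0$ for all $s\in S$ with $s\ge1$, we have
$\liminf_tN_Q(t)/t\ge\delta(S)>1/(4\pi)$. Hence $Q\equiv0$.

\smallskip
\emph{Step 3: failure when $\delta(S)\le1/(4\pi)$.}
By Step 1, $\supp\nu$ is finite, so it suffices to construct $\Psi$ as in
Lemma~\ref{lem:construct}. If $S\subseteq h\Z$, take $\Psi(z)=e^{-z^2/4}\sin(\pi z/h)$.

Otherwise \eqref{eq:count} provides $c_0\ge0$ with
$\#(S\cap[0,R])\le(R+c_0)^2/(4\pi)$ for all $R\ge0$. Put $t_s=s+c_0+1$ and
\[
P(\zeta)=\prod_{s\in S}\bigl(1-\zeta^4/t_s^4\bigr).
\]
The counting function $N(t)=\#\{s:t_s\le t\}$ vanishes for $t<1$. For $t\ge1$ it is at most
$(t-1)^2/(4\pi)\le(t^2-t)/(4\pi)$. Thus $P$ is entire and, for $|\zeta|=R\ge1$,
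\begin{align*}
\log|P(\zeta)|
&\le\int_1^\infty\frac{4R^4N(t)}{t(t^4+R^4)}\,dt\\
&\le\frac1{4\pi}\int_0^\infty\frac{4R^4t}{t^4+R^4}\,dt
-\frac1{4\pi}\int_1^R\frac{4R^4}{t^4+R^4}\,dt
\le\frac{R^2}4-\frac{R-1}{2\pi}.
\end{align*}
Set $\Psi(z)=e^{-\zeta^2/4}P(\zeta)$ with $\zeta=z+c_0+1$. This function vanishes on $S$ and
is not identically zero. Since $(|\zeta|^2-\re\zeta^2)/4=(\im z)^2/2$, it satisfies
\eqref{eq:Psi} with $\kappa=1/(4\pi)$. The last assertion of the theorem now follows from
Theorem~\ref{thm:reduce}(b) and Proposition~\ref{prop:proxy}.
\end{proof}

\begin{corollary}[Two groups]\label{cor:two}
Suppose the variables form two groups of positive limiting proportions, with nonzero
loadings $a$ and $b$. Write their cross-correlation as $\gamma/\log n$, so that
$\gamma=ab/2$. The array is determining for sums if and only if $a/b$ is irrational and
$\gamma<\pi$.
\end{corollary}

\begin{proof}
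If $a/b$ is rational, then $\delta(S)=0$. If it is irrational and negative, then
$\delta(S)=\infty$. If it is irrational and positive, the triangle in Step~1 has area
$1/(2ab)=1/(4\gamma)$.
\end{proof}

\begin{remark}[The size of the moments does not decide]
The limiting binomial moments in Corollary~\ref{cor:two} are continuous in $(a,b)$. Yet both
answers occur on dense subsets of $\{ab<2\pi\}$. The arithmetic is visible because
$D_{n,k}$ takes absolute values before summing over $I$, and so keeps track of the groups in
which the exceedances occur.
\end{remark}

\subsection{Several factors: a threshold for the number of groups}

\begin{theorem}[Generic loadings]\label{thm:many}
Let $m\ge r$ and $m\ne2r$. For Lebesgue-almost every $(a_1,\dots,a_m)$ whose members lie in
a common open half-space $\{a:a\cdot e>0\}$, $e\in\R^r$, the following holds. If
$\supp\nu=\{a_1,\dots,a_m\}$, then at any fixed level the array \eqref{eq:model} is
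determining for bulk statistics if and only if $m>2r$. In that case it is also determining
for sums.
\end{theorem}

The proof uses a sampling inequality of a familiar type.

\begin{lemma}\label{lem:sample}
For each cube $\cQ\subset\R^r$ there are $c,C>0$ with the following property. If $L\ge1$ and
every point of $\cQ$ is within $c/L$ of a set $\Sigma$, then every real polynomial $p$ of
degree at most $L$ satisfies
\[
\sup_{|x|\le1}|p(x)|\le C^L\sup_{\Sigma\cap\cQ}|p|.
\]
\end{lemma}

\begin{proof}
After an affine change of variables, $\cQ=[-1,1]^r$ and the unit ball becomes a fixed
bounded set. We use two classical inequalities for a univariate polynomial $f$ of degree at
most $d$ bounded by $1$ on $[-1,1]$: Chebyshev's, $|f(t)|\le(2|t|)^d$ for $|t|\ge1$, and
Bernstein's, $|f'(t)|\le d/\sqrt{1-t^2}$ for $|t|<1$ \citep[Chapter~5]{BE}.

Assume $p\ne0$, and let $M$ be the supremum of $|p|$ on $[-\frac12,\frac12]^r$. Chebyshev's
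inequality, applied in each variable, bounds $|p|$ by $C_0^LM$ on $\cQ$ and on the fixed
bounded set. Let $x^*$ maximize $|q|$ over $\cQ$, where $q(x)=p(x)\prod_j(1-x_j^2)^L$. Then
$|q(x^*)|\ge(3/4)^{rL}M$, so $\prod_j\{1-(x_j^*)^2\}\ge(3/4)^r/C_0$. Thus $x^*$ stays a
fixed distance from the boundary of $\cQ$.

The polynomial $q$ has degree at most $3L$ in each variable. Bernstein's inequality
therefore gives $|q|\ge|q(x^*)|/2$ within distance $c/L$ of $x^*$, for small $c$. That
neighborhood contains a point of $\Sigma\cap\cQ$, at which
$|p|\ge|q|\ge\frac12(3/4)^{rL}M$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let $A$ be the $r\times m$ matrix with columns $a_j$, so that $S=A\Z_{\ge0}^m$. Put
$\beta=(m-r)/r$. For almost every $A$, the first $r$ columns are linearly independent and,
for every $\epsilon>0$,
\begin{equation}\label{eq:dioph}
|Ak|\ge c_\epsilon|k|^{-\beta-\epsilon}\qquad\text{for all }k\in\Z^m\setminus\{0\}.
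\end{equation}
Indeed, within a bounded box, the matrices with $|Ak|\le|k|^{-\beta-\epsilon}$ have measure
$O(|k|^{-m-r\epsilon})$, which is summable. The Borel--Cantelli lemma applies, and almost
surely $Ak\ne0$ for all $k\ne0$. Fix such an $A$.

\smallskip
\emph{Step 1: for $m>2r$, the semigroup has small gaps.}
Here $\beta>1$. Choose $\epsilon$ with $3m\epsilon<\beta-1$. For $R\ge1$, the lattice
\[
\bigl\{(R^\beta Ak,\ k_{r+1}/R,\dots,k_m/R):k\in\Z^m\bigr\}\subset\R^m
\]
has covolume independent of $R$. A nonzero vector of length at most one has $|k|\le CR$, so
its length is at least $cR^{-\epsilon}$ by \eqref{eq:dioph}. Minkowski's second theorem
bounds the product of the successive minima by a constant times the covolume
\citep[Chapter~VIII]{Cassels}. The last minimum, and hence the covering radius, is thus at
most $CR^{m\epsilon}$.

Put $\rho=R^{1+2m\epsilon}$. For each $k^*\in\R^m$ we have found $k\in\Z^m$ with
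\[
|A(k-k^*)|\le CR^{m\epsilon-\beta}=o(1/\rho),\qquad
|k-k^*|\le CR^{1+m\epsilon}=o(\rho).
\]
If $k^*\in[\rho,2\rho]^m$ and $\rho$ is large, then $k$ has nonnegative entries. Let $\cQ$ be
a cube inside $A[1,2]^m$. As $\rho\to\infty$, every point of $\cQ$ is therefore within
$o(\rho^{-2})$ of $S/\rho$, uniformly.

\smallskip
\emph{Step 2: for $m>2r$, $\cN=\{0\}$.}
Let $g\in\cN$ with $|g|\le1$, and let $p_L$ be the Taylor polynomial of $\widetilde g$ of
degree $L$ at $0$. Cauchy's estimates on complex discs of radius $\sqrt L$, together with
\eqref{eq:entire}, give
\[
|\widetilde g(x)-p_L(x)|\le\bigl(|x|\sqrt{e/L}\bigr)^L
\qquad\text{for }|x|\le\sqrt L/2.
\]
Take $\rho=\eta\sqrt L$ with $\eta>0$ small and fixed. On $\rho\cQ$ and on $\{|x|\le\rho\}$
this error is at most $(C_1\eta)^L$, where $C_1$ depends only on $\cQ$. In particular,
$|p_L|\le(C_1\eta)^L$ on $S\cap\rho\cQ$. By Step~1, Lemma~\ref{lem:sample} applies to
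$p_L(\rho\,\cdot)$ and $\Sigma=S/\rho$ for large $L$. Hence
\[
\sup_{|x|\le\rho}|\widetilde g(x)|\le(1+C^L)(C_1\eta)^L.
\]
For small $\eta$ the right side tends to $0$ as $L\to\infty$. Thus $g=0$, and
Theorem~\ref{thm:reduce}(a) applies.

\smallskip
\emph{Step 3: failure for $m<2r$.}
Choose $\beta<\beta_1<\beta_2<1$. The half-space assumption gives $|k|\le C|Ak|$ on
$\Z_{\ge0}^m$. Consequently $S$ has at most $C(1+R)^m$ points in the ball of radius $R$.
Adjoin a point $s_0\notin S$ to obtain $S^+$. By \eqref{eq:dioph},
\begin{equation}\label{eq:sep}
|t-s|\ge c(1+|s|)^{-\beta_1}\qquad\text{for distinct }s,t\in S^+.
\end{equation}

Let $\Omega$ be the Fourier transform of a smooth probability density supported in the unit
ball. It is entire, with $\Omega(0)=1$ and $|\Omega(z)|\le e^{|\im z|}$, and
$|\Omega(x)|\le C_M|x|^{-M}$ on $\R^r$ for every $M$. For $s\in S^+$ put
\[
B_s=B(1+|s|)^{\beta_2},\qquad
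K_s(z)=e^{-(z-s)\cdot(z-s)/8}\,\Omega\bigl(B_s(z-s)\bigr).
\]
Then $K_s(s)=1$. By \eqref{eq:sep}, for each $t\in S^+$,
\[
\sum_{s\ne t}|K_s(t)|\le C_M(cB)^{-M}\sum_{s\in S^+}(1+|s|)^{-M(\beta_2-\beta_1)}\le\tfrac12,
\]
provided that first $M$ and then $B$ are chosen large. The matrix $(K_s(t))_{t,s}$ is thus
invertible on $\ell^\infty(S^+)$. Choose bounded coefficients $c_s$ with
$\sum_sc_sK_s(t)=\one\{t=s_0\}$ on $S^+$, and set
\[
\Psi(z)=e^{-z\cdot z/8}\sum_{s\in S^+}c_sK_s(z).
\]
Use $|x|^2+|x-s|^2\ge(|x|^2+|s|^2)/3$ and $B_s|\im z|\le|\im z|^2/8+2B_s^2$. They give
\[
|\Psi(z)|\le Ce^{3|\im z|^2/8-|\re z|^2/24}\sum_{s\in S^+}e^{2B_s^2-|s|^2/24}.
\]
The series converges because $\beta_2<1$, and the same estimate gives locally uniform
convergence of the series defining $\Psi$. So $\Psi$ is entire, satisfies \eqref{eq:Psi},
vanishes on $S$, and is nonzero at $s_0$. Lemma~\ref{lem:construct} completes the proof.
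\end{proof}

\section{Discussion and extensions}

The high-order hypothesis of the finite-exceedance principle has two regimes. Under the
growth condition of Theorem~\ref{thm:growth}, a verification of the independent-proxy
criterion at every order already proves asymptotic independence. Beyond it, the conclusion
can fail for asymptotically normal sums, and Theorems~\ref{thm:one} and~\ref{thm:many}
describe when it does for critical Gaussian factor arrays.

Three questions remain open. For $r\ge2$ we have not settled the borderline $m=2r$, where
Corollary~\ref{cor:two} suggests a threshold in the size of the loadings. Our counterexamples
for $r\ge2$ are functions of several sums, and we do not know whether a single sum suffices
whenever $m<2r$. Finally, the positive Gaussian results concern sums and bulk statistics. For
statistics that depend on the exceedance set in an arbitrary way, the answer is given by
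Theorem~\ref{thm:exact}, but we have not translated that criterion into a condition on the
loadings.

\end{document}
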